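# Sharp convergence bounds for the lopsided Hermitian and skew-Hermitian splitting iteration with a majorized skew-Hermitian part

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the lopsided Hermitian/skew-Hermitian splitting (LHSS) iteration for a non-Hermitian positive-definite matrix $A=H+S$. Each Hermitian positive-definite $G$ with $-G\le iS\le G$ is shown to give a bound on the convergence factor, and $G=\|S\|_2I$ gives the bound of Li, Huang and Liu. For all but one value of the parameter $\alpha$, a suitable $G$ strictly improves their bound unless it already equals the spectral radius. When $\alpha>0$ and $G=\varphi(H)$, with $\varphi(\lambda)$ non-decreasing and $\varphi(\lambda)/\lambda$ non-increasing, we determine exactly which parameters give convergence for all such $S$, the worst-case factor for these parameters, and the parameter minimizing it. For the centred three-dimensional convection–diffusion model with coefficient $q>0$ and mesh size $h\to0$, the best LHSS factor tends to $q/(2\pi)$ if $q<2\pi$ and is $1-\Theta(h^2)$ if $q>2\pi$.

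KEY WORDS: non-Hermitian positive-definite matrix; lopsided splitting; majorant; worst-case spectral radius; convection–diffusion equation

## 1. INTRODUCTION

Discretized transport problems, among others, lead to linear systems

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n} \tag{1}$$

in which $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$ is non-zero. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $H$, $\|\cdot\|$ for the 2-norm, and $\sigma=\|S\|$.

The HSS method of Bai *et al.* [1] solves (1) by alternating between $\alpha I+H$ and $\alpha I+S$. Li *et al.* [2] removed the first shift and obtained the following scheme.

*The LHSS iteration method*: For a real $\alpha\ne0$ and a starting vector $x^{(0)}$, solve successively

$$\begin{aligned}Hx^{(k+1/2)}&=-Sx^{(k)}+b\\(\alpha I+S)x^{(k+1)}&=(\alpha I-H)x^{(k+1/2)}+b\end{aligned}\tag{2}$$

The iteration matrix is $M(\alpha)=(\alpha I+S)^{-1}(I-\alpha H^{-1})S$. The main theorem of [2] is the estimate

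$$\rho(M(\alpha))\le\delta(\alpha)=\frac{\sigma}{\sqrt{\alpha^2+\sigma^2}}\max_j\left|1-\frac{\alpha}{\lambda_j}\right| \tag{3}$$

together with ranges of $\alpha$ derived from it. The bound is smallest at $\alpha^*=2\lambda_1\lambda_n/(\lambda_1+\lambda_n)$. If $\sigma>\lambda_n$, it guarantees convergence only for $0<\alpha<2\lambda_n\sigma^2/(\sigma^2-\lambda_n^2)$.

Later, a second parameter [3] and preconditioners [4, 5] were introduced. The resulting estimates again bound the two factors of the iteration matrix separately, and for (2) they reduce to (3). Zhang and Wang [6] studied a different lopsided iteration for complex symmetric systems.

The work closest to ours is that of Greif and He [7], who analysed (2) under the name HSS(0) and also obtained (3). They observed numerically that the true convergence domain is much larger than (3) predicts, and that parameters far above $\alpha^*$ can be much faster.

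The information missing from (3) is where $S$ is large relative to the spectrum of $H$. Relative information of this kind, notably

$$\tau=\|H^{-1/2}SH^{-1/2}\|=\rho(H^{-1}S)$$

is classical for methods preconditioned by the Hermitian part [8, 9]. In this paper we bring it into the analysis of (2) through a matrix majorant of $S$, without assuming that $H$ and $S$ commute. Two general ideas are borrowed. Scaling a matrix before taking its norm is standard in robust stability theory [10]. Certifying a splitting rate by quadratic inequalities and matching it with two-dimensional examples is the approach of Ryu *et al.* [11] to Douglas–Rachford splitting.

Section 2 contains the new bound, its sharpness and the choice of $\alpha$. Section 3 extends the upper bound to two parameters. Examples, including the model problem of [2, 7], are analysed in Section 4, and Section 5 concludes.

## 2. CONVERGENCE ANALYSIS OF THE LHSS ITERATION

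We assume $\lambda_1>\lambda_n$, since otherwise (3) is an equality. Inequalities between Hermitian matrices refer to the positive-semidefinite order.

A Hermitian positive-definite matrix $G$ is called a *majorant* of $S$ if $-G\le iS\le G$. This is equivalent to $\|G^{-1/2}SG^{-1/2}\|\le1$, that is, to

$$(Sx)^*G^{-1}(Sx)\le x^*Gx\qquad\text{for all }x \tag{4}$$

Both $\sigma I$ and $\tau H$ are majorants. The analysis rests on the following inequality.

**Lemma 2.1**
Let $G$ be a majorant of $S$, let $K$ be Hermitian positive semidefinite, and let $\alpha\neq0$ be real. If $u,v>0$ satisfy

$$uv=\alpha^2,\qquad K+I\le uG^{-1},\qquad K-I\le vG^{-1}$$

then $\|K^{1/2}S(\alpha I+S)^{-1}K^{1/2}\|\le1$.

*Proof*
Put $X=uG^{-1}-K-I\ge0$, $Y=vG^{-1}-K+I\ge0$ and

$$Z=2K+X+Y=(u+v)G^{-1}$$

Given $y$, let $x=(\alpha I+S)^{-1}Ky$ and $g=Sx$. Since $Ky=\alpha x+g$, we have

$$f:=2Ky+Xg-Yg=2\alpha x+(u-v)G^{-1}g$$

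By $\operatorname{Re}x^*g=0$ and (4),

$$f^*Gf=4uv\,x^*Gx+(u-v)^2g^*G^{-1}g\ge(u+v)^2g^*G^{-1}g$$

which means that $f^*Z^{-1}f\ge g^*Zg$. On the other hand, for $w=Z^{-1}f$ the Cauchy–Schwarz inequality gives

$$w^*Zw=2w^*Ky+w^*Xg-w^*Yg\le(w^*Zw)^{1/2}\bigl(2y^*Ky+g^*(X+Y)g\bigr)^{1/2}$$

Therefore

$$g^*Zg\le f^*Z^{-1}f=w^*Zw\le2y^*Ky+g^*(X+Y)g$$

and so $g^*Kg\le y^*Ky$. Thus the matrix in the lemma does not increase the norm of any vector $K^{1/2}y$. It vanishes on the orthogonal complement of these vectors, which completes the proof. □

Let $D=|I-\alpha H^{-1}|$. This matrix has the eigenvectors of $H$ and the eigenvalues $d_j=|1-\alpha/\lambda_j|$. For $t>0$ define

$$U(t)=\lambda_{\max}\bigl(G(D+tI)\bigr),\qquad V(t)=\max\bigl\{0,\lambda_{\max}\bigl(G(D-tI)\bigr)\bigr\}$$

The functions $U(t)/t$ and $V(t)$ are continuous and non-increasing, and $V(t)>0$ exactly when $t<\|D\|$. Hence $U(t)V(t)/t^2$ decreases strictly from $\infty$ to $0$ on $(0,\|D\|]$. We denote by $\Delta_G(\alpha)$ the unique positive root of $U(t)V(t)=\alpha^2t^2$. Then

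$$\Delta_G(\alpha)\le t\iff U(t)V(t)\le\alpha^2t^2 \tag{5}$$

and the same equivalence holds with strict inequalities.

**Theorem 2.2**
Let $G$ be a majorant of $S$ and let $\alpha\ne0$ be real.

(i) We have

$$\rho(M(\alpha))\le\|D^{1/2}S(\alpha I+S)^{-1}D^{1/2}\|\le\Delta_G(\alpha) \tag{6}$$

and the errors $e^{(k)}=x^{(k)}-A^{-1}b$ satisfy

$$\|D^{1/2}Se^{(k+1)}\|\le\Delta_G(\alpha)\|D^{1/2}Se^{(k)}\| \tag{7}$$

(ii) If $G=\varphi(H)$ for a positive function $\varphi$, then $\Delta_G(\alpha)=\max_{j,l}\delta_{jl}(\alpha)$. Here, with $\varphi_j=\varphi(\lambda_j)$ and $p=\varphi_j\varphi_l$,

$$\delta_{jl}(\alpha)=\frac{p|d_j-d_l|+\sqrt{p^2(d_j+d_l)^2+4\alpha^2p\,d_jd_l}}{2(\alpha^2+p)} \tag{8}$$

In particular, $\delta_{jj}=\varphi_jd_j/\sqrt{\alpha^2+\varphi_j^2}$.

(iii) For $G=\sigma I$ we have $\Delta_G(\alpha)=\delta(\alpha)$. If $\alpha\ne\alpha^*$ and $\rho(M(\alpha))<\delta(\alpha)$, there is a majorant $G=\varphi(H)$ with $\Delta_G(\alpha)<\delta(\alpha)$.

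*Proof*
(i) Write $I-\alpha H^{-1}=D^{1/2}JD^{1/2}$ with $J$ unitary, and put $T=D^{1/2}S(\alpha I+S)^{-1}D^{1/2}$. A cyclic permutation of factors gives $\rho(M(\alpha))=\rho(TJ)\le\|T\|$. Moreover,

$$D^{1/2}Se^{(k+1)}=TJD^{1/2}Se^{(k)}$$

Let $t=\Delta_G(\alpha)$. Lemma 2.1 applies with $K=D/t$, $u=U(t)/t$ and $v=V(t)/t$, and yields $\|T\|\le t$.

(ii) The right-hand inequality in (5) now says that

$$\varphi_j\varphi_l(d_j+t)(d_l-t)\le\alpha^2t^2\qquad\text{for all }j,l$$

Solving the two quadratic inequalities belonging to $(j,l)$ and $(l,j)$ gives $t\ge\delta_{jl}$.

(iii) Let $d=\|D\|$. For $G=\sigma I$ the defining equation is $\sigma^2(d^2-t^2)=\alpha^2t^2$, whose positive root is $\delta=\delta(\alpha)$.

Let $P$ be the orthogonal projector onto the eigenspace of $D$ for $d$. The maximum of the $d_j$ occurs only at $\lambda_1$ or $\lambda_n$, and at both only if $\alpha=\alpha^*$. So for $\alpha\neq\alpha^*$ the range of $P$ is an eigenspace of $H$. If it contained an eigenvector of $S$ for $\pm i\sigma$, then $M(\alpha)$ would have an eigenvalue of modulus $\delta$, contrary to the assumption.

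Consequently, both matrices $\sigma I\pm iS+\eta(I-P)$ are positive definite for every $\eta>0$. Thus

$$G=(\sigma-\varepsilon)P+(\sigma+\eta)(I-P)$$

is a majorant for sufficiently small $\varepsilon\in(0,\eta)$. If $\eta$ is small, the maxima defining $U(\delta)$ and $V(\delta)$ are still attained on the range of $P$. Hence

$$U(\delta)V(\delta)=(\sigma-\varepsilon)^2(d^2-\delta^2)<\alpha^2\delta^2$$

and $\Delta_G(\alpha)<\delta$. □

We next show that the bound is best possible for a large family of majorants. Call a positive function $\varphi$ on $[\lambda_n,\lambda_1]$ *quasi-concave* if $\varphi(\lambda)$ is non-decreasing and $\varphi(\lambda)/\lambda$ is non-increasing. Examples are $c\lambda^s$ with $0\le s\le1$, and $c_0+c_1\lambda$ with $c_0,c_1\ge0$. In the affine case, $\varphi(H)$ is a majorant exactly when the field of values of $A$ lies in $\{z:|\operatorname{Im}z|\le\varphi(\operatorname{Re}z)\}$.

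For fixed $H$ and $\varphi$, define the worst-case factor

$$R(\alpha)=\max\{\rho(M(\alpha)):\ S=-S^*\in\mathbb C^{n\times n},\ -\varphi(H)\le iS\le\varphi(H)\}$$

**Theorem 2.3**
Let $\varphi$ be quasi-concave, $G=\varphi(H)$ and $\alpha>0$. Put

$$\widehat\delta(\alpha)=\max\{\delta_{11}(\alpha),\delta_{1n}(\alpha),\delta_{nn}(\alpha)\},\qquad\tau_j=\varphi_j/\lambda_j$$

(i) If $\widehat\delta(\alpha)<1$, then $R(\alpha)=\Delta_G(\alpha)=\widehat\delta(\alpha)$. Otherwise $R(\alpha)\ge1$.

(ii) The LHSS iteration converges for every $S$ with majorant $\varphi(H)$ if and only if

$$(\tau_n^2-1)\alpha<2\tau_n^2\lambda_n\quad\text{and}\quad\tau_1\tau_n(\alpha-2\lambda_n)(2\lambda_1-\alpha)<\alpha^2 \tag{9}$$

*Proof*
For $0<t\le1$ we have

$$\varphi(\lambda)\left(\left|1-\frac\alpha\lambda\right|\pm t\right)=\begin{cases}\dfrac{\varphi(\lambda)}{\lambda}\bigl(\alpha-(1\mp t)\lambda\bigr)&\text{if }\lambda\le\alpha\\[2ex]\varphi(\lambda)\left(1\pm t-\dfrac\alpha\lambda\right)&\text{if }\lambda\ge\alpha\end{cases}\tag{10}$$

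The positive parts of these two functions are non-increasing for $\lambda\le\alpha$ and non-decreasing for $\lambda\ge\alpha$. Hence $U(t)$ and $V(t)$ are attained at indices in $\{1,n\}$. Both are attained at $n$ if $\alpha\ge\lambda_1$, and both at $1$ if $\alpha\le\lambda_n$. By (5), for $t\le1$ the inequalities $\Delta_G\le t$ and $\widehat\delta\le t$ are equivalent. Therefore

$$\min\{1,\Delta_G\}=\min\{1,\widehat\delta\}$$

Let $t$ be this common value. In view of (6), part (i) follows once we find an admissible $S$ for which $M(\alpha)$ has an eigenvalue of modulus $t$.

Since $t\le\Delta_G$, the number $\theta=\alpha t/\sqrt{U(t)V(t)}$ lies in $(0,1]$. Choose $j,l\in\{1,n\}$ with

$$U(t)=\varphi_j(d_j+t),\qquad V(t)=\varphi_l(d_l-t)$$

taking $j=l$ unless $\lambda_n<\alpha<\lambda_1$. Let $v_1,v_n$ be unit eigenvectors of $H$ for $\lambda_1,\lambda_n$, and put $c=\theta\sqrt{\varphi_j\varphi_l}$. Then

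$$c^2(d_j+t)(d_l-t)=\alpha^2t^2 \tag{11}$$

There are two cases.

(1) If $j=l$, take $S=icv_jv_j^*$. Then $M(\alpha)$ has an eigenvalue of modulus $cd_j/\sqrt{\alpha^2+c^2}$, which equals $t$ by (11).

(2) If $j\ne l$, take $S=c(v_1v_n^*-v_nv_1^*)$. On the span of $v_1,v_n$, the eigenvalues $\mu$ of $M(\alpha)$ are the roots of

$$\alpha^2\mu^2+c^2\left(\mu-1+\frac\alpha{\lambda_1}\right)\left(\mu-1+\frac\alpha{\lambda_n}\right)=0 \tag{12}$$

The numbers $1-\alpha/\lambda_1$ and $1-\alpha/\lambda_n$ have opposite signs. So (11) shows that $\mu=t\operatorname{sign}(1-\alpha/\lambda_l)$ is a root.

In both cases $\|G^{-1/2}SG^{-1/2}\|=\theta\le1$, and (i) is proved.

By (i), $R(\alpha)<1$ is equivalent to $U(1)V(1)<\alpha^2$. From (10) and $\tau_1\le\tau_n$,

$$U(1)=\max\{\tau_n\alpha,\ \tau_1(2\lambda_1-\alpha)\},\qquad V(1)=\tau_n\max\{0,\alpha-2\lambda_n\}$$

For $\alpha>2\lambda_n$ this gives (9). For $\alpha\le2\lambda_n$ we have $V(1)=0$, and both inequalities in (9) hold. □

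For $\varphi\equiv\sigma$, Theorem 2.3 recovers the positive parameter ranges of [2, 7] and shows that they cannot be enlarged using $H$ and $\sigma$ alone. If $S$ commutes with $H$, then $\rho(M(\alpha))\le\max_j\delta_{jj}$. The term $\delta_{1n}$ and the second condition in (9) therefore account for non-commutativity.

The negative ranges in [2] need a correction. For $\alpha<0$ the maximum in (3) is attained at $\lambda_n$, so $\delta(\alpha)<1$ holds exactly when $\sigma<\lambda_n$ and $\alpha<-2\lambda_n\sigma^2/(\lambda_n^2-\sigma^2)$. For $A=\operatorname{diag}(3,1+2i)$, Theorem 2.2(ii) of [2] asserts convergence when $\alpha<-24/5$. In fact $\rho(M(\alpha))=2(1+|\alpha|)/\sqrt{\alpha^2+4}>1$ for all $\alpha<0$.

We now minimize the worst-case factor.

**Corollary 2.4**
Let $\varphi$ be quasi-concave, and for $0\le t\le1$ put

$$\alpha_\pm(t)=\frac{(1\pm t)\varphi_1+(1\mp t)\varphi_n}{\tau_1+\tau_n}$$

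Then $\min_{\alpha>0}R(\alpha)$ is the smallest root $t^*\in(0,1)$ of

$$\min\{\delta_{nn}(\alpha_+(t)),\ \delta_{11}(\alpha_-(t))\}=t \tag{13}$$

It is attained at $\alpha_+(t^*)$ or $\alpha_-(t^*)$, according to which term gives the minimum in (13).

*Proof*
Quasi-concavity gives $\lambda_n\le\alpha_-(t)\le\alpha_+(t)\le\lambda_1$. Fix $t\in(0,1]$ and put $s=1/\alpha$. Then $U(t)V(t)/\alpha^2$ is the positive part of $f_+(s)f_-(s)$, where

$$f_\pm(s)=\max_{j\in\{1,n\}}\varphi_j\bigl(|s-1/\lambda_j|\pm ts\bigr)$$

Both functions are non-increasing for $s\le1/\lambda_1$ and non-decreasing for $s\ge1/\lambda_n$. Between these points,

$$f_\pm(s)=\max\{\tau_n-(1\mp t)\varphi_ns,\ (1\pm t)\varphi_1s-\tau_1\}$$

and the two terms cross at $s_\pm=1/\alpha_\pm(t)$.

Thus both functions are non-increasing up to $s_+$ and non-decreasing from $s_-$ on. On $[s_+,s_-]$ their product is a concave quadratic. It follows that $U(t)V(t)/\alpha^2$ is minimized at $s_+$ or $s_-$.

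At $s_+$ both maxima are attained at the index $n$, and at $s_-$ both are attained at $1$. By (5), some $\alpha>0$ has $\Delta_G(\alpha)\le t$ if and only if the left-hand side of (13) is at most $t$. That side is continuous in $t$. It is positive at $t=0$, because $\lambda_n<\alpha_\pm(0)<\lambda_1$. It is less than one at $t=1$, because $d_1<1$ for $0<\alpha\le\lambda_1$. Theorem 2.3(i) completes the proof. □

For constant $\varphi$, both $\alpha_\pm(t)$ equal $\alpha^*$. Other majorants can favour much larger parameters.

**Corollary 2.5**
Let $\tau=\rho(H^{-1}S)$ and $\nu=\|SH^{-1/2}\|^2$.

(i) If $\tau\le1$ and $\alpha\ge\lambda_1$, then

$$\rho(M(\alpha))\le\frac{\tau(\alpha-\lambda_n)}{\sqrt{\alpha^2+\tau^2\lambda_n^2}}<\tau$$

If moreover $\alpha\ge2\lambda_1$, then $\|H^{1/2}e^{(k+1/2)}\|\le\sqrt2\,\tau^{k+1}\|H^{1/2}e^{(0)}\|$ for all $k\ge0$.

(ii) If $\alpha\neq0$ and $\omega=\max\{\tau,2\sigma/|\alpha|\}+\sqrt{2\nu/|\alpha|}\le1$, then $\rho(M(\alpha))\le\omega$.

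*Proof*
(i) Take $G=\tau H$. The displayed fraction is $\delta_{nn}<1$. For $t\le1$ both maxima in (10) are attained at $\lambda_n$, so $\Delta_G=\delta_{nn}$.

For $\alpha\ge2\lambda_1$ we have $\frac\alpha2H^{-1}\le D\le\alpha H^{-1}$. The error estimate follows from (7), the identity $He^{(k+1/2)}=-Se^{(k)}$, and $\|H^{-1/2}Se^{(0)}\|\le\tau\|H^{1/2}e^{(0)}\|$.

(ii) Let $L=[H^{-1/2},\ \sqrt{2/|\alpha|}\,I]$ and $W=LL^*$. Separating the diagonal and off-diagonal blocks of $L^*SL$ gives

$$\|W^{1/2}SW^{1/2}\|=\|L^*SL\|\le\omega$$

Hence $G=\omega W^{-1}$ is a majorant. Since $D+\omega I\le|\alpha|H^{-1}+2I=|\alpha|W$, we get $V(\omega)\le U(\omega)\le|\alpha|\omega$. Now apply (5) and (6). □

The number $\tau$ is also the convergence factor of the one-step iteration $Hx^{(k+1)}=-Sx^{(k)}+b$. Part (i) shows that LHSS is at least as fast for $\tau\le 1$ and $\alpha\ge\lambda_1$, however ill-conditioned $H$ is.

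## 3. THE TWO-PARAMETER ITERATION

Replacing the first equation of (2) by $(\beta I+H)x^{(k+1/2)}=(\beta I-S)x^{(k)}+b$ gives the asymmetric HSS iteration [3], with iteration matrix

$$M(\alpha,\beta)=(\alpha I+S)^{-1}(\alpha I-H)(\beta I+H)^{-1}(\beta I-S)$$

In this section $0\le\beta<\alpha$ and $d_j=|\alpha-\lambda_j|/(\beta+\lambda_j)$. The known estimate [3, 4] is then

$$\rho(M(\alpha,\beta))\le\sqrt{\frac{\beta^2+\sigma^2}{\alpha^2+\sigma^2}}\,\max_jd_j \tag{14}$$

**Theorem 3.1**
Let $G=\varphi(H)$ be a majorant of $S$. If $\alpha t>\beta\max_jd_j$ and

$$\max_j\frac{\varphi_j(d_j+t)}{\alpha t-\beta d_j}\cdot\max_j\frac{\varphi_j(d_j-t)}{\alpha t+\beta d_j}\le1 \tag{15}$$

then $\rho(M(\alpha,\beta))\le t$.

*Proof*
Work in an orthonormal eigenbasis of $H$. Let $K=\operatorname{diag}(k_j)$ with $k_j=d_j/t$, and let $a>0$ be the first maximum in (15). Given $y$, put

$$x=(\alpha+\beta)(\alpha I+S)^{-1}Ky,\qquad z=(S-\beta I)(\alpha I+S)^{-1}Ky$$

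Then $x=Ky-z$ and $Sx=\beta Ky+\alpha z$. By (4), the vectors $f=aG^{-1}Sx+x$ and $g=a^{-1}G^{-1}Sx-x$ satisfy $\operatorname{Re}f^*Gg\le0$.

With $\xi=(z+y)/2$ and $\eta=(z-y)/2$, their components are $f_j=u_+\xi_j+u_-\eta_j$ and $g_j=v_+\xi_j+v_-\eta_j$, where

$$u_\pm=\frac{a(\alpha\pm\beta k_j)}{\varphi_j}-1\pm k_j,\qquad v_\pm=\frac{\alpha\pm\beta k_j}{a\varphi_j}+1\mp k_j$$

The definition of $a$ gives $u_+\ge u_-\ge0$, and the hypotheses give $v_\pm\ge0$. Furthermore,

$$c_j:=u_+v_--u_-v_+=2(\alpha+\beta)(a+a^{-1})k_j/\varphi_j\ge0$$

Hence $u_+v_+u_-v_-\ge(u_-v_+)^2$, and therefore

$$\operatorname{Re}\bar f_jg_j-c_j\operatorname{Re}\bar\xi_j\eta_j=u_+v_+|\xi_j|^2+u_-v_-|\eta_j|^2+2u_-v_+\operatorname{Re}\bar\xi_j\eta_j\ge0$$

Multiplying by $\varphi_j$ and summing gives $\operatorname{Re}\xi^*K\eta\le0$, that is, $z^*Kz\le y^*Ky$. Thus

$$\|K^{1/2}(S-\beta I)(\alpha I+S)^{-1}K^{1/2}\|\le1$$

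and the conclusion follows as in Theorem 2.2(i). □

For $\varphi\equiv\sigma$ and $d=\max_jd_j$, condition (15) becomes $\sigma^2(d^2-t^2)\le\alpha^2t^2-\beta^2d^2$, which gives (14). If the shifts $\alpha I,\beta I$ are replaced by $\alpha P,\beta P$ with $P$ Hermitian positive definite, the theorem applies to $P^{-1/2}AP^{-1/2}$. We do not claim sharpness for $\beta>0$.

## 4. EXAMPLES

### 4.1. A disconnected convergence domain

Consider

$$A=\begin{pmatrix}100&5\\-5&1\end{pmatrix}$$

for which $\sigma=5$ and $\tau=1/2$. Estimate (3) gives convergence only for $0<\alpha<25/12$. With $\varphi(\lambda)=\lambda/2$, condition (9) gives convergence for every $\alpha>0$ outside

$$\left[\frac{101-\sqrt{8201}}5,\ \frac{101+\sqrt{8201}}5\right]\approx[2.088,\ 38.31]$$

On this interval the left-hand side of (12), with $c=5$, is non-positive at $\mu=-1$, so $\rho(M(\alpha))\ge1$. Theorem 2.3 thus finds all convergent positive parameters for this matrix.

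### 4.2. The convection–diffusion model

As in [2], consider

$$-(u_{xx}+u_{yy}+u_{zz})+q(u_x+u_y+u_z)=f$$

on the unit cube, with Dirichlet conditions and fixed $q>0$. We use centred differences with $N\ge2$ interior points in each direction, and put $h=1/(N+1)$, $r=qh/2$ and $n=N^3$. Then $H$ and $S$ are the threefold Kronecker sums of

$$H_0=\operatorname{tridiag}(-1,2,-1),\qquad S_0=r\operatorname{tridiag}(-1,0,1)$$

and

$$\lambda_1=6(1+\cos\pi h),\qquad\lambda_n=6(1-\cos\pi h),\qquad\sigma=6r\cos\pi h$$

For every $q>0$, the best value of (3) is

$$\delta(\alpha^*)=\frac{\sigma\cos\pi h}{\sqrt{\sigma^2+36\sin^4\pi h}}=1-\Theta(h^2) \tag{16}$$

The true behaviour changes at $q=2\pi$.

**Theorem 4.1**
For this discretization, let $\rho_h=\inf_{\alpha\ne0}\rho(M(\alpha))$.

(i) If $q<2\pi$, then $\rho(M(\alpha))<q/(2\pi)$ for every $h$ and every $\alpha\ge12$. As $h\to0$, both $\rho_h$ and $\rho(M(\alpha))$, for any fixed $\alpha\ne0$, tend to $q/(2\pi)$.

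(ii) If $q>2\pi$, there is a constant $C_q$ such that $1-C_qh^2\le\rho_h\le\cos\pi h$ for all sufficiently small $h$.

*Proof*
For real $t$, the formula for tridiagonal Toeplitz matrices shows that $tH+iS$ has the eigenvalues $6t-6c\sqrt{t^2+r^2}$, where

$$c=\tfrac13(\cos j\pi h+\cos k\pi h+\cos l\pi h),\qquad1\le j,k,l\le N$$

Hence $\widehat S=H^{-1/2}SH^{-1/2}$ has the eigenvalues $irc/\sqrt{1-c^2}$. With $\tau_0=q/(2\pi)$, it follows that

$$\tau=r\cot\pi h<\tau_0,\qquad\tau\to\tau_0$$

and that the next largest distinct eigenvalue modulus tends to $\tau_0/\sqrt2$.

Summing the inequalities $|x_{j+1}-x_{j-1}|^2\le2|x_{j+1}-x_j|^2+2|x_j-x_{j-1}|^2$ gives $S_0^*S_0\le4r^2H_0$. Thus $S^*S\le12r^2H$, and $\nu\le3q^2h^2$.

The upper bounds in (i) now follow from Corollary 2.5, and the one in (ii) from (16). For the lower bounds we distinguish two ranges of $\alpha$.

(1) *Large $|\alpha|$.* Let $w=\mu/(\mu-1)$. At $\mu=-i\tau_0$ its real part is $\tau_0^2/(1+\tau_0^2)>0$. Fix $\varepsilon>0$ so small that $2\varepsilon<\tau_0(1-1/\sqrt2)$ and that $w$ is analytic with $\operatorname{Re}w\ge c_0>0$ on $|\mu+i\tau_0|\le2\varepsilon$. On this disc,

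$$(\alpha I+S)(\mu I-M(\alpha))=(\mu-1)(\alpha wI+S)+\alpha H^{-1}S$$

Multiply on the right by $w(\alpha wI+S)^{-1}$ and conjugate by $H^{1/2}$. We find that $\mu$ is an eigenvalue of $M(\alpha)$ exactly when $\mu I+\widehat S-E(\mu)$ is singular, where

$$E(\mu)=H^{-1/2}S(\alpha wI+S)^{-1}SH^{-1/2},\qquad\|E(\mu)\|\le\frac{\nu}{c_0|\alpha|}$$

Put $C=6q^2/(c_0\varepsilon)$ and let $|\alpha|\ge Ch^2$. Then $\|E(\mu)\|\le\varepsilon/2$.

For small $h$, the circle $|\mu+i\tau|=\varepsilon$ lies in the disc, and on it the normal matrix $\mu I+\widehat S$ has smallest singular value $\varepsilon$. So $\det(\mu I+\widehat S-sE(\mu))$ has no zero on the circle for $0\le s\le1$. It has a zero inside for $s=0$, and by the argument principle also for $s=1$. Therefore

$$\rho(M(\alpha))\ge\tau-\varepsilon\qquad(|\alpha|\ge Ch^2) \tag{17}$$

(2) *Small $|\alpha|$.* Let $0<|\alpha|\le Ch^2$. Since $I-M(\alpha)=\alpha(\alpha I+S)^{-1}H^{-1}A$, the matrix $\alpha(I-M(\alpha))^{-1}$ is similar to

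$$(\alpha I+S)A^{-1}H=S+F,\qquad F=\alpha I-\alpha A^{-1}S-SA^{-1}S$$

From $A^{-1}=H^{-1/2}(I+\widehat S)^{-1}H^{-1/2}$ and $\|(I+\widehat S)^{-1}\|\le1$ we obtain

$$\|F\|\le|\alpha|\bigl(1+\sqrt{\nu/\lambda_n}\bigr)+\nu=O(h^2)$$

uniformly in this range. Since $\operatorname{tr}(S^2)=-6r^2N^2(N-1)$, for small $h$ we have

$$\frac1n\left|\operatorname{tr}\bigl((S+F)^2\bigr)\right|\ge6r^2(1-1/N)-2\sigma\|F\|-\|F\|^2\ge r^2$$

So $S+F$ has an eigenvalue $z$ with $|z|\ge r$. As $S$ is skew-Hermitian, $|\operatorname{Re}z|\le\|F\|$. The number $1-\alpha/z$ is an eigenvalue of $M(\alpha)$, and taking its real part gives

$$\rho(M(\alpha))\ge1-\frac{|\alpha|\,\|F\|}{r^2}=1-O(h^2)\qquad(0<|\alpha|\le Ch^2) \tag{18}$$

If $\tau_0<1$, then (17) and (18) give $\liminf_{h\to0}\rho_h\ge\tau_0-\varepsilon$ for every small $\varepsilon$, which proves (i). If $\tau_0>1$, choose $\varepsilon<\tau_0-1$. The bound (17) then exceeds one for small $h$, and (18) proves (ii). □

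Table I compares (16) with the optimal HSS bound of [1], which is $(1-\sin\pi h)/\cos\pi h$ here, and with Corollary 2.5(i). The entries are evaluated from the closed formulas.

Table I. Bounds on the convergence factor for $q=1$.

| $N$ | HSS bound [1] | LHSS bound $\delta(\alpha^*)$ [2, 7] | New LHSS bound $\tau$, $\alpha\ge12$ |
|---|---|---|---|
| 8 | 0.700 | 0.383 | 0.153 |
| 32 | 0.909 | 0.854 | 0.159 |
| 128 | 0.976 | 0.988 | 0.159 |
| 512 | 0.994 | 0.999 | 0.159 |

Theorem 4.1(i) gives an asymptotic explanation of the fast convergence at $\alpha=1$ observed in [7] for $q=0.5$. Part (ii) shows that the small iteration counts reported in [2] for $q=10$ cannot persist under refinement of this discretization.

## 5. CONCLUSIONS

We have bounded the LHSS convergence factor in terms of an arbitrary majorant of the skew-Hermitian part. The estimate of [2, 7] is the case of a scalar majorant, and for $\alpha\ne\alpha^*$ it can be strictly improved whenever it is not an equality. For quasi-concave majorants $\varphi(H)$ and $\alpha>0$, we have determined the parameters that give convergence throughout the class, the worst-case factor for those parameters, and its minimizer. On the centred convection–diffusion model, the new estimate is mesh independent and asymptotically exact for $q<2\pi$, while for $q>2\pi$ no choice of parameter gives a mesh-independent factor below one.

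The upper bound extends to two parameters $0\le\beta<\alpha$. The exact worst case for $\beta>0$, and for majorants that do not commute with $H$, is not settled here.
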